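\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\def\rar{\rightarrow}
\def\Gsp{G^{sp}}
\def\Gpnn{G^{pnn}}
\def\N{\mathbb N}
\def\beq{\begin{equation}}
\def\eeq#1{\label{#1}\end{equation}}
\def\pf#1{\medskip\noindent{\bf #1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Positive Dependency Graphs:\\ Completeness and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two positive dependency graphs are in use in the theory of stable models. Is there a better one, among graphs that remain correct when formulas are added to a theory? For finite and infinitary propositional theories we show that, up to strong equivalence, there is not. The graph of strictly positive occurrences is complete, up to transitive closure, for Fages' theorem on nondisjunctive rules. The graph of positive nonnegated occurrences is complete for splitting, and this extends to first-order sentences and definable graphs over any axiomatizable class of structures. Over the standard natural numbers, with definable graphs, the first result survives in full, and the second survives if quantifiers inside rules are not nested. Once they can be nested two deep, no sound definition of dependency that is computable, or even hyperarithmetical, is complete for splitting.
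\end{abstract}

\section{Introduction}

Many arguments about stable models begin by drawing a graph. Fages~\cite{fag94} proved that the completion of a program characterizes its stable models if its positive dependency graph has no infinite paths. The same graph tells us which loop formulas are needed~\cite{lin04} and where a program can be split~\cite{fer09}.

For formulas with nested implications there are two candidates for the role of this graph. One of them, $\Gpnn$, is based on positive nonnegated occurrences of atoms~\cite{fer06}. The other, $\Gsp$, is its subgraph based on strictly positive occurrences~\cite{bar19,fan22}. Fandinno and Lifschitz~\cite{fan22} showed that the smaller graph suffices for completion and for pointwise stable models, but not for loops or splitting. Their work invites the question whether still more edges can be removed.

Take, for example, the program
\beq
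r\rar p,\qquad p\rar q,\qquad q\land\neg\neg r\rar p.
\eeq{ex1}
Both graphs have a cycle through $p$ and $q$. The edge $(p,q)$ is harmless for completion, however, because whenever the last rule supports~$p$, the first rule does too. We could look for a third graph that takes this into account. But we can also replace the last rule by
\beq
\neg\neg q\land\neg\neg r\land((q\rar r)\rar r)\rar p.
\eeq{ex2}
The new program is strongly equivalent to~(\ref{ex1}), its completion is equivalent to that of~(\ref{ex1}), and its graph $\Gsp$ is acyclic.

Can every improvement of a dependency graph be obtained by rewriting in this way? Call a graph \emph{safe} for a theory if it can play the role of its dependency graph in every context. A definition of dependency is \emph{complete} if it can match every safe graph after a strongly equivalent rewriting. We prove the following.
\begin{enumerate}
\item[(i)] For sets of nondisjunctive rules, finite or infinitary, $\Gsp$ is complete for Fages' theorem, up to transitive closure. For arbitrary theories it is complete for pointwise stability, up to extending the graph to a well-ordering. These are converses of the two theorems of Fandinno and Lifschitz.
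\item[(ii)] $\Gpnn$ is complete for splitting infinitary theories and, if there are finitely many atoms, for loops. It is also complete for splitting first-order sentences, for graphs that are definable and are safe in all models of a set of axioms.
\item[(iii)] Over the standard natural numbers, with arithmetically definable graphs, $\Gsp$ remains complete for Fages' theorem. The graph $\Gpnn$ remains complete for splitting rules without nested quantifiers.
\item[(iv)] For rules over the natural numbers with quantifiers nested two deep, neither $\Gpnn$ nor any other sound hyperarithmetical definition of dependency is complete for splitting.
\end{enumerate}
Undecidability of arithmetic does not account for~(iv), since arbitrary arithmetical conditions are available in~(iii) as well.

Earlier refinements of positive dependency, such as elementary loops~\cite{geb11}, local tightness~\cite{fan24} and graphs that depend on arguments and context~\cite{fan23}, enlarge the range of the classical theorems. Our concern is how far a graph attached to a theory can be refined at all. The closest work in spirit characterizes the theories that are strongly equivalent to normal or dual-normal programs~\cite{eit13,fic15}. Those classes restrict the form of individual rules rather than dependencies. Assertion~(iv) is related to the known gaps between monotonicity and positivity, over finite structures~\cite{ajt87,kup21} and in the Borel hierarchy~\cite{dou87}.

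Safe graphs are defined in Section~\ref{sec:safe}. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{Review: Stable Models and Dependency Graphs}\label{sec:review}

Fix a set of atoms. \emph{Formulas} are formed from atoms using implication and conjunctions and disjunctions of arbitrary sets, with nesting of finite depth~\cite{tru12}. The empty conjunction is~$\top$, the empty disjunction is~$\bot$, and $\neg F$ is $F\rar\bot$. A \emph{theory} is a set of formulas, and an \emph{interpretation} is a set of atoms. We write $I\models F$ for classical satisfaction.

A \emph{pair} $(I,Y)$ consists of an interpretation~$I$ and a subset~$Y$ of~$I$. We write $(I,Y)\models F$ if $I\setminus Y$ satisfies the reduct~$F^I$ \cite{fer05,tru12}. This relation can be described recursively:
\begin{itemize}
\item $(I,Y)\models a$, for an atom~$a$, iff $a\in I\setminus Y$;
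\item conjunctions and disjunctions are treated as in classical logic;
\item $(I,Y)\models B\rar H$ iff $I\models B\rar H$ and, in addition, $(I,Y)\not\models B$ or $(I,Y)\models H$.
\end{itemize}
If $(I,Y)\models F$ then $I\models F$, and for $Y=\emptyset$ the converse holds too. Hence $(I,Y)\models\neg F$ iff $I\not\models F$. We abbreviate $a\lor\neg a$ by~$\hat a$. Two observations will be used repeatedly:
\beq
(I,Y)\models\hat a\quad\text{iff}\quad a\notin Y,
\eeq{hat}
and, whenever $I\models L$ and $(I,Y)\not\models L$,
\beq
(I,Y)\models F\rar L\quad\text{iff}\quad(I,Y)\not\models F.
\eeq{relneg}

A set~$Y$ is \emph{unfounded} for a theory~$T$ in~$I$ if $(I,Y)$ is a pair that satisfies all members of~$T$. A model~$I$ of~$T$ is
\begin{itemize}
\item \emph{stable} if no nonempty set is unfounded;
\item \emph{pointwise stable} if no singleton is unfounded;
\item \emph{$P$-stable}, for a set~$P$ of atoms, if no nonempty subset of~$P$ is unfounded.
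\end{itemize}
Theories are \emph{strongly equivalent} if they are satisfied by the same pairs~\cite{lif01}. Replacing a part of a theory by a strongly equivalent one preserves models of all three kinds.

A \emph{nondisjunctive rule} has the form $B\rar a$, where~$a$ is an atom; $B$ is its \emph{body}. A model~$I$ of a set of such rules is \emph{supported} if, for each $a\in I$, the set contains a rule $B\rar a$ with $I\models B$.

An occurrence of a subformula is \emph{strictly positive} if it lies in no antecedent. It is \emph{positive nonnegated} if it lies in an even number of antecedents, none of which has the consequent~$\bot$. The graph $\Gsp(T)$ has an edge $(a,b)$ if some member of~$T$ has a strictly positive subformula $B\rar H$ such that~$a$ is strictly positive in~$H$ and~$b$ is strictly positive in~$B$. The definition of $\Gpnn(T)$ is the same, except that~$b$ is only required to be positive nonnegated in~$B$.

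All graphs below have all atoms as vertices and are identified with their sets of edges. Paths may repeat vertices. The transitive closure of~$G$ is denoted by~$G^+$. A subset~$Z$ of~$Y$ is \emph{$G$-closed in}~$Y$ if~$G$ has no edge from~$Z$ to $Y\setminus Z$. A \emph{loop} of~$G$ is a nonempty set that induces a strongly connected subgraph; singletons are loops. Disjoint sets $P,Q$ are \emph{separable} in~$G$ if no infinite path within $P\cup Q$ visits both of them infinitely often~\cite{har16}.

\section{What Would a Better Graph Have to Do?}\label{sec:safe}

The dependency graph of $T\cup C$ is the union of the graphs of~$T$ and~$C$. Because of this, we can draw the graph of a module~$T$ once and use it with any context~$C$. We require the same of any proposed substitute~$G$.

\begin{itemize}
\item Let~$T$ be a set of nondisjunctive rules. We say that~$G$ is \emph{safe for the completion} of~$T$ if, for every set~$C$ of nondisjunctive rules such that $G\cup\Gsp(C)$ has no infinite paths, all supported models of $T\cup C$ are stable.
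\item $G$ is \emph{safe for the pointwise stability} of~$T$ if, for every theory~$C$ such that $G\cup\Gsp(C)$ has no infinite paths, all pointwise stable models of $T\cup C$ are stable.
\item $G$ is \emph{safe for splitting}~$T$ if, for every theory~$C$ and all sets $P,Q$ separable in $G\cup\Gpnn(C)$, every model of $T\cup C$ that is $P$-stable and $Q$-stable is $(P\cup Q)$-stable.
\item Let the set of atoms be finite. Then~$G$ is \emph{safe for the loops} of~$T$ if, for every theory~$C$, a model of $T\cup C$ is stable whenever no loop of $G\cup\Gpnn(C)$ is unfounded for $T\cup C$ in that model.
\end{itemize}

In this terminology, the known theorems say that $\Gsp(T)$ is safe in the first two senses~\cite{fan22} and $\Gpnn(T)$ in the last two~\cite{har16,fer06}.

The choice of a graph for the context is not essential here. When we derive consequences from safety, the only contexts used consist of facts $\top\rar b$ and rules $a\rar b$ with atoms $a,b$. For such contexts the two graphs coincide.

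\section{Are the Two Graphs Complete?}\label{sec:results}

\subsection{Supported Models}

For a set~$T$ of nondisjunctive rules and a graph~$G$, let $T_G$ be the result of replacing each rule $B\rar a$ in~$T$ by
\beq
\neg\neg B\land((B\rar L_a)\rar L_a)\rar a,
\qquad\text{where}\quad L_a=\bigwedge_{(a,b)\in G^+}\hat b.
\eeq{tg}

\begin{theorem}\label{th:sup}
For any set~$T$ of nondisjunctive rules and any graph~$G$ without infinite paths, the following conditions are equivalent:
\begin{enumerate}
\item[(a)] $G$ is safe for the completion of~$T$;
\item[(b)] $T$ is strongly equivalent to~$T_G$;
\item[(c)] the bodies of the rules of~$T$ can be replaced by classically equivalent formulas so that the resulting theory~$T'$ is strongly equivalent to~$T$ and $\Gsp(T')\subseteq G^+$.
\end{enumerate}
\end{theorem}

Nothing is lost by passing from~$G$ to~$G^+$, because this does not affect the existence of infinite paths in a union with another graph.

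Fandinno and Lifschitz use a body of the form $(q\rar r)\rar r$ to illustrate the difference between their two graphs. Theorem~\ref{th:sup} shows that this pattern is universal: every safe way to ignore edges can be expressed by it.

\subsection{Pointwise Stable Models}

A well-ordering~$\prec$ of the atoms \emph{respects} a graph if $b\prec a$ for each of its edges $(a,b)$. Such a well-ordering exists iff the graph has no infinite paths.

\begin{theorem}\label{th:psm}
For any theory~$T$ and any graph~$G$ without infinite paths, the following conditions are equivalent:
\begin{enumerate}
\item[(a)] $G$ is safe for the pointwise stability of~$T$;
\item[(b)] for every well-ordering~$\prec$ that respects~$G$, there is a theory~$T'$ strongly equivalent to~$T$ such that~$\prec$ respects $\Gsp(T')$.
\end{enumerate}
\end{theorem}

In particular, a theory has a safe graph of this kind iff it is strongly equivalent to a theory whose graph $\Gsp$ has no infinite paths.

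\subsection{Loops and Splitting}

\begin{theorem}\label{th:split}
For any theory~$T$ and any graph~$G$, the following conditions are equivalent:
\begin{enumerate}
\item[(a)] $G$ is safe for splitting~$T$;
\item[(b)] whenever~$Y$ is unfounded for~$T$ in~$I$, so is every set that is $G$-closed in~$Y$;
\item[(c)] $T$ is strongly equivalent to a theory~$T'$ with $\Gpnn(T')\subseteq G$.
\end{enumerate}
If the set of atoms is finite then~$T'$ can be chosen finite, and these conditions are also equivalent to
\begin{enumerate}
\item[(d)] $G$ is safe for the loops of~$T$.
\end{enumerate}
\end{theorem}

It follows that $\Gpnn$ cannot take the place of $\Gsp$ in Theorem~\ref{th:sup}. Indeed, for program~(\ref{ex1}) and $I=\{p,q,r\}$, the set~$I$ is unfounded, and none of its two-element subsets is. But for any acyclic~$G$, one of these subsets is $G$-closed in~$I$. So~(\ref{ex1}) is not strongly equivalent to any theory with an acyclic graph~$\Gpnn$, although rewriting~(\ref{ex2}) makes $\Gsp$ acyclic.

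\subsection{Variables}

The rewriting in Theorem~\ref{th:split} may be infinitary. If~$T$ is given by a finite expression with variables, we would like~$T'$ to be given by such an expression too.

Let~$\sigma$ be a first-order signature with equality, representing the built-in and input symbols. Fix finitely many \emph{intensional} predicate symbols outside~$\sigma$. \emph{First-order formulas} are formed from $\top$, $\bot$ and expressions $p(\mathbf t)$, where~$p$ is intensional and~$\mathbf t$ is a tuple of $\sigma$-terms, using $\land$, $\lor$, $\rar$ and the quantifiers
$$\forall\mathbf x[\theta]\,F,\qquad\exists\mathbf x[\theta]\,F.$$
The \emph{guard}~$\theta$ is any classical formula over~$\sigma$. The tuple~$\mathbf x$ may be empty. A \emph{sentence} is a first-order formula without free variables.

A $\sigma$-structure~$S$ turns a sentence~$F$ into an infinitary formula~$F_S$, whose atoms are the expressions $p(\mathbf d)$ for tuples~$\mathbf d$ of elements of~$S$. Terms are evaluated in~$S$, and each quantifier becomes a conjunction or disjunction over the values that satisfy its guard. This is grounding in the sense of Truszczy\'nski~\cite{tru12}, with guards treated as a grounder treats comparisons. A \emph{definable graph}~$G$ is a family of $\sigma$-formulas $G_{pq}(\mathbf x,\mathbf y)$, one for each pair of intensional symbols. It determines the graph~$G_S$ that has an edge from $p(\mathbf d)$ to $q(\mathbf e)$ iff $G_{pq}(\mathbf d,\mathbf e)$ holds in~$S$. Graphs on predicate symbols correspond to the case when each $G_{pq}$ is identically true or identically false.

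\begin{theorem}\label{th:fo}
For any set~$\Gamma$ of classical sentences over~$\sigma$, any sentence~$F$ and any definable graph~$G$, the following conditions are equivalent:
\begin{enumerate}
\item[(a)] for every model~$S$ of~$\Gamma$, $G_S$ is safe for splitting~$F_S$;
\item[(b)] there is a sentence~$F'$ such that, for every model~$S$ of~$\Gamma$, $F'_S$ is strongly equivalent to~$F_S$ and $\Gpnn(F'_S)\subseteq G_S$.
\end{enumerate}
\end{theorem}

\subsection{Arithmetic}

Now let $\sigma=\{0,1,+,\times\}$, and consider only the standard structure~$\N$. We identify~$F$ with~$F_\N$ and~$G$ with~$G_\N$, and we assume that one of the intensional symbols is unary.

Theorem~\ref{th:sup} carries over to this setting at once. Suppose that~$T$ consists of the instances of finitely many sentences $\forall\mathbf x[\theta](B\rar p(\mathbf t))$, and that~$G$ is definable. Then~$G^+$ is definable, because finite sequences can be coded by numbers. Hence~$T_G$ consists of the instances of finitely many sentences of the same form.

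For splitting, the answer depends on the use of quantifiers. A sentence has \emph{depth at most}~$d$ if it is a conjunction of sentences $\forall\mathbf x[\theta]\,H$ such that quantifiers in~$H$ are nested at most~$d$ deep. Quantifiers with an empty tuple of variables and quantifiers inside guards are not counted. For instance, a rule with conditional literals such as $\forall y[\theta](q(x,y)\rar r(y))$ in the body has depth at most~1.

\begin{theorem}\label{th:one}
Over~$\N$, if a definable graph~$G$ is safe for splitting a sentence~$F$ of depth at most~$1$, then~$F$ is strongly equivalent to a sentence~$F'$, possibly of greater depth, with $\Gpnn(F')\subseteq G$.
\end{theorem}

This fails for depth~2, and a different definition of the graph cannot repair it. A \emph{dependency analysis} is any function~$D$ from sentences to graphs. It is \emph{sound} if $D(F)$ is safe for splitting~$F$ for every~$F$. It is \emph{hyperarithmetical} if the relation ``$(a,b)$ is an edge of $D(F)$'' is~$\Delta^1_1$. This covers every analysis that can be performed by an algorithm, even with an oracle for the truth of arithmetical sentences. In particular, $\Gpnn$ is sound and hyperarithmetical.

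\begin{theorem}\label{th:two}
For every sound hyperarithmetical dependency analysis~$D$ over~$\N$ there is a sentence~$F$ of depth at most~$2$, of the form $\forall v[\theta](B\rar s)$ with an atom~$s$, such that
\begin{enumerate}
\item[(a)] $\Gsp(F)$ has exactly one edge and is safe for splitting~$F$;
\item[(b)] no sentence~$F'$ strongly equivalent to~$F$, of any depth, satisfies $D(F')\subseteq\Gsp(F)$.
\end{enumerate}
\end{theorem}

By resetting $D(F)$ to $\Gsp(F)$ we get another sound hyperarithmetical analysis, which~$D$ cannot match even with the help of rewriting. So there is no best analysis of this kind.

\section{Proofs of Theorems}\label{sec:proofs}

We begin with three known facts. The first two are Lemmas~2 and~4 of Harrison and Lifschitz~\cite{har16}, in our notation.

\begin{lemma}\label{lem:sp}
If $I\models F$, $Y\subseteq I$, and no atom from~$Y$ is strictly positive in~$F$, then $(I,Y)\models F$.
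\end{lemma}

\begin{lemma}\label{lem:pnn}
If~$Y$ is unfounded for~$T$ in~$I$ then so is every set that is $\Gpnn(T)$-closed in~$Y$.
\end{lemma}

The third combines the two theorems of Fandinno and Lifschitz~\cite{fan22}. They prove them for finite formulas and remark that they extend to infinitary ones; we supply the argument.

\begin{lemma}\label{lem:fl}
If $\Gsp(T)$ has no infinite paths then all pointwise stable models of~$T$ are stable. If, moreover, $T$ consists of nondisjunctive rules, then so are all its supported models.
\end{lemma}

\pf{Proof}
Let~$Y$ be a nonempty unfounded set for~$T$ in~$I$. Choose $a\in Y$ with no edge of $\Gsp(T)$ from~$a$ to~$Y$. If~$T$ contained a rule $B\rar a$ with $I\models B$, then Lemma~\ref{lem:sp} would give $(I,Y)\models B$, and so $a\notin Y$. This proves the second assertion.

For the first, we check by induction that $(I,Y)\models F$ implies $(I,\{a\})\models F$ for all strictly positive subformulas~$F$ of members of~$T$. Only the case $F=B\rar H$ requires attention. Assume $(I,Y)\models F$ and $(I,\{a\})\models B$, so that~$I$ satisfies~$B$ and~$H$. If~$a$ is not strictly positive in~$H$ then $(I,\{a\})\models H$ by Lemma~\ref{lem:sp}. Otherwise no atom from~$Y$ is strictly positive in~$B$. Then $(I,Y)$ satisfies~$B$, hence~$H$, and the induction hypothesis applies to~$H$. Thus $\{a\}$ is unfounded.

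\subsection{Proofs of Theorems~\ref{th:sup}--\ref{th:split}}

The idea of testing a theory with contexts made of facts and rules $a\rar b$ is due to Lifschitz, Pearce and Valverde~\cite{lif01}. For a pair $(I,Y)$ and $a\in Y$, let
$$C(I,Y,a)=\{\top\rar b: b\in I\setminus Y\}\cup\{a\rar b: b\in Y\setminus\{a\}\}.$$
The nonempty unfounded sets for this theory in~$I$ are the subsets of~$Y$ that contain~$a$. The edges of its graph go from $Y\setminus\{a\}$ to~$a$.

\pf{Proof of Theorem~\ref{th:sup}}
(a)$\Rightarrow$(b). We first establish the following claim.
\begin{quote}
If~$Y$ is unfounded for~$T$ in~$I$, $a\in Y$, and $G^+$ has no edge from~$a$ to~$Y$, then $I\not\models B$ for every rule $B\rar a$ in~$T$.
\end{quote}
Let $C=C(I,Y,a)$. A path in $G\cup\Gsp(C)$ uses at most one edge of $\Gsp(C)$, because such edges start in~$Y$ and end at~$a$, and $G^+$ has no edge from~$a$ to~$Y$. So this graph has no infinite paths. Since~$Y$ is unfounded for $T\cup C$, the model~$I$ of $T\cup C$ is not stable. By~(a), it is not supported. All atoms of~$I$ other than~$a$ are supported by~$C$, and the claim follows.

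Let~$B'$ be the body of~(\ref{tg}). Since~$L_a$ is a tautology, $B'$ is classically equivalent to~$B$. If $G^+$ has an edge from~$a$ to~$Y$ then, by (\ref{hat}) and~(\ref{relneg}), $(I,Y)\models B'$ iff $(I,Y)\models B$. If it has none then $(I,Y)\models B'$ iff $I\models B$. In both cases $(I,Y)\models B$ implies $(I,Y)\models B'$, so that every pair satisfying~$T_G$ satisfies~$T$.

Conversely, assume $(I,Y)\models T$. Then $I\models T_G$. Take a rule~(\ref{tg}) with $(I,Y)\models B'$. Then $I\models B$ and $a\in I$. We have $a\notin Y$: in the first case because $(I,Y)\models B$, and in the second by the claim. Hence $(I,Y)\models T_G$.

(b)$\Rightarrow$(c). Take $T'=T_G$. The strictly positive atoms of~$B'$ are those of~$L_a$, so that $\Gsp(T_G)\subseteq G^+$.

(c)$\Rightarrow$(a). If $G\cup\Gsp(C)$ has no infinite paths then neither does $\Gsp(T'\cup C)$. The theories $T\cup C$ and $T'\cup C$ have the same supported models and the same stable models. Apply Lemma~\ref{lem:fl} to $T'\cup C$.

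\pf{Proof of Theorem~\ref{th:psm}}
(b)$\Rightarrow$(a). If $G\cup\Gsp(C)$ has no infinite paths, choose a well-ordering that respects it, take the corresponding~$T'$, and apply Lemma~\ref{lem:fl} to $T'\cup C$.

(a)$\Rightarrow$(b). Let~$\prec$ respect~$G$. Assume that a nonempty set~$Y$ is unfounded for~$T$ in~$I$, and let $C=C(I,Y,\min Y)$. Then~$\prec$ respects $G\cup\Gsp(C)$. The model~$I$ of $T\cup C$ is not stable, and so, by~(a), it is not pointwise stable. The only singleton unfounded for~$C$ is $\{\min Y\}$. We have shown that
\beq
\text{if $(I,Y)\models T$ and $Y\neq\emptyset$ then $(I,\{\min Y\})\models T$.}
\eeq{min}

For a formula~$F$ and an atom~$a$, let $F^a$ be the negated external support formula for $\{a\}$ from~\cite{fer06}. The transformation $F\mapsto F^a$ replaces~$a$ by~$\bot$, keeps other atoms, commutes with conjunction and disjunction, and turns $B\rar H$ into $(B^a\rar H^a)\land(B\rar H)$. For $a\in I$, induction shows that $I\models F^a$ iff $(I,\{a\})\models F$.

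Let $N_a=\bigwedge_{b\prec a}\hat b$. Let~$T'$ consist of the formulas
$$\neg\neg F,\qquad \neg F^a\land N_a\rar\hat a,\qquad N_a\lor((F\rar N_a)\rar\hat a)$$
for all $F\in T$ and all atoms~$a$. Every edge $(a,b)$ of $\Gsp(T')$ satisfies $b\prec a$. By (\ref{hat}) and~(\ref{relneg}), the three groups of formulas impose the following conditions on a pair $(I,Y)$, respectively:
\begin{itemize}
\item $I\models T$;
\item if $Y\ne\emptyset$ then $(I,\{\min Y\})\models T$;
\item if~$Y$ has at least two elements then $(I,Y)\models T$.
\end{itemize}
Together they imply $(I,Y)\models T$. The converse holds by~(\ref{min}).

\medskip
The next construction adapts the description of a theory by its countermodels, due to Cabalar and Ferraris~\cite{cab07}. For a graph~$G$ and sets of atoms $Z\subseteq J\subseteq X$, let $K_X(J,Z)$ be
$$\bigvee_{a\in J}\neg a\ \lor\bigvee_{a\in X\setminus J}\neg\neg a\ \lor\ \bigvee_{a\in Z}\hat a\ \lor\bigvee_{\substack{(a,b)\in G\\ a\in Z,\ b\in X\setminus Z}}(\hat b\rar\hat a).$$
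The graph $\Gpnn$ of this formula is contained in~$G$. By~(\ref{hat}), a pair $(I,Y)$ violates $\hat b\rar\hat a$ iff $a\in Y$ and $b\notin Y$. Consequently
\beq
(I,Y)\not\models K_X(J,Z)\quad\text{iff}\quad I\cap X=J\text{ and $Z$ is $G$-closed in $Y\cap X$.}
\eeq{k}

\pf{Proof of Theorem~\ref{th:split}}
(c)$\Rightarrow$(b) by Lemma~\ref{lem:pnn}.

(b)$\Rightarrow$(c). Let~$X$ be the set of all atoms, and let~$T'$ consist of the formulas $K_X(J,Z)$ for all pairs $(J,Z)$ that violate~$T$. By~(\ref{k}), $(I,Y)$ violates~$T'$ iff $(I,Z)$ violates~$T$ for some~$Z$ that is $G$-closed in~$Y$. Since~$Y$ is $G$-closed in itself, (b) shows that this happens iff $(I,Y)$ violates~$T$. If~$X$ is finite then so is~$T'$.

(b)$\Rightarrow$(a) and (b)$\Rightarrow$(d). Let~$Y$ be a nonempty unfounded set for $T\cup C$ in~$I$. For $a\in Y$, let~$Y_a$ be the set of atoms reachable from~$a$, including~$a$ itself, by paths of $G\cup\Gpnn(C)$ within~$Y$. By~(b) and Lemma~\ref{lem:pnn}, each~$Y_a$ is unfounded for $T\cup C$.

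Suppose that $Y\subseteq P\cup Q$ with $P,Q$ separable. If every~$Y_a$ met both~$P$ and~$Q$, we could build a path within~$Y$ that visits both infinitely often. So some~$Y_a$ is contained in~$P$ or in~$Q$, which proves~(a). If the set of atoms is finite, choose~$Y$ minimal. Then $Y_a=Y$ for all $a\in Y$, so that~$Y$ is a loop. This proves~(d).

(a)$\Rightarrow$(b) and (d)$\Rightarrow$(b). Let~$Y$ be unfounded for~$T$ in~$I$, and let~$Z$ be $G$-closed in~$Y$. We may assume $\emptyset\ne Z\ne Y$. Let~$C$ consist of
\begin{itemize}
\item the facts $\top\rar b$ for $b\in I\setminus Y$,
\item the rules $a\rar b$ for $a\in Z$, $b\in Y$, and
\item the rules $a\rar b$ for $a,b\in Y\setminus Z$.
\end{itemize}
The unfounded sets for~$C$ in~$I$ are exactly $\emptyset$, $Z$ and~$Y$. In particular, $Y$ is unfounded for $T\cup C$. The graph $G\cup\Gpnn(C)$ has no edge from~$Z$ to $Y\setminus Z$, so these two sets are separable and~$Y$ is not a loop. Each of (a) and~(d) implies therefore that $T\cup C$ has a nonempty unfounded set in~$I$ other than~$Y$. That set can only be~$Z$.

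\subsection{Proofs of Theorems~\ref{th:fo} and~\ref{th:one}}

Recall Lyndon's interpolation theorem~\cite{lyn59}. If a classical sentence~$\phi$ entails~$\psi$, then there is a sentence~$\eta$ such that~$\phi$ entails~$\eta$, $\eta$ entails~$\psi$, and every predicate symbol other than equality that occurs positively (negatively) in~$\eta$ occurs positively (negatively) in both~$\phi$ and~$\psi$.

\pf{Proof of Theorem~\ref{th:fo}}
(b)$\Rightarrow$(a) by Theorem~\ref{th:split}. Assume~(a).

We describe pairs in classical logic. The intensional symbols represent~$I$. Two lists of copies, $y=(y_p)$ and $z=(z_p)$, represent sets of atoms~$Y$ and~$Z$. The recursive clauses from Section~\ref{sec:review} give a classical sentence $\chi(y)$ expressing that $Y\subseteq I$ and $(I,Y)\models F_S$. Let $\delta^y$ be the list of the formulas
$$\delta^y_p(\mathbf u)=\neg y_p(\mathbf u),\qquad
\delta^y_{pq}(\mathbf u,\mathbf v)=\big(G_{pq}(\mathbf u,\mathbf v)\land y_p(\mathbf u)\rar y_q(\mathbf v)\big),$$
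and let~$k$ be a matching list of new predicate symbols $k_p,k_{pq}$. We write $\delta^y\le k$ for the sentence saying that each member of~$\delta^y$ implies the corresponding member of~$k$ for all arguments, and similarly for other lists.

If $\delta^y\le\delta^z$ then~$Z$ is $G_S$-closed in~$Y$. Indeed, the formulas~$\delta_p$ give $Z\subseteq Y$. For an edge from $a\in Z$ to $b\in Y$, the corresponding instance of $\delta^y_{pq}$ is true. Hence so is the instance of $\delta^z_{pq}$, which gives $b\in Z$.

By Theorem~\ref{th:split} and compactness, there is a finite conjunction~$\gamma$ of members of~$\Gamma$ such that
$$\gamma\land\chi(y)\land(\delta^y\le k)\qquad\text{entails}\qquad(k\le\delta^z)\rar\chi(z).$$
Let $\eta(k)$ be a Lyndon interpolant in negation normal form. It contains neither~$y$ nor~$z$, and the symbols~$k$ are not negated in it. Substituting~$y$ for~$z$ and~$\delta^y$ for~$k$, we see that $\chi(y)$ is equivalent to $\eta(\delta^y)$ in all models of~$\Gamma$.

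To obtain~$F'$ from $\eta(k)$, give each quantifier the guard~$\top$, keep the literals $\neg p(\mathbf t)$, and replace
\begin{itemize}
\item each $\sigma$-literal~$\lambda$ by $\exists[\lambda]\top$,
\item each positive literal $p(\mathbf t)$ by $\neg\neg p(\mathbf t)$,
\item $k_p(\mathbf t)$ by $\widehat{p(\mathbf t)}$, and
\item $k_{pq}(\mathbf t,\mathbf t')$ by $\forall[G_{pq}(\mathbf t,\mathbf t')]\big(\widehat{q(\mathbf t')}\rar\widehat{p(\mathbf t)}\big)$.
\end{itemize}
By~(\ref{hat}), $(I,Y)\models F'_S$ iff $\eta(\delta^y)$ holds. So $F'_S$ is strongly equivalent to~$F_S$. Only the last replacement contributes edges to $\Gpnn(F'_S)$, and its guard ensures that they belong to~$G_S$.

\medskip
The next proof uses compactness of the space of interpretations. Its model is Cenzer's result that monotone sets at the first two Borel levels are positive at the same level~\cite{cen84}.

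\pf{Proof of Theorem~\ref{th:one}}
Consider a conjunctive term $\forall\mathbf x[\theta]H$ of~$F$. Since quantifiers in~$H$ are not nested, the condition $(I,Y)\models H$ is a Boolean combination of universal and existential conditions. By moving quantifiers to the front we obtain
$$(I,Y)\not\models F\quad\text{iff}\quad\exists\mathbf n\,\forall\mathbf j\ R(\mathbf n,\mathbf j,I,Y),$$
where~$R$ is a propositional combination of $\sigma$-formulas and of statements $p(\mathbf t)\in I$ and $p(\mathbf t)\in Y$.

Let~$X_m$ be the finite set of atoms whose arguments are all at most~$m$. Call a pair $(J,Z)$ with $J\subseteq X_m$ \emph{$(\mathbf n,m)$-admissible} if $R(\mathbf n,\mathbf j,J,Z)$ holds for every~$\mathbf j$ for which all atoms mentioned in~$R$ belong to~$X_m$. Let~$F'$ be
$$\bigwedge_{\mathbf n}\ \bigvee_m\ \bigwedge_{(J,Z)\text{ is $(\mathbf n,m)$-admissible}}K_{X_m}(J,Z).$$
When finite sets are coded by numbers, admissibility is arithmetical. Since~$G$ is definable, $F'$ can be written as a sentence. Also $\Gpnn(F')\subseteq G$.

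By~(\ref{k}), $(I,Y)$ violates~$F'$ iff for some~$\mathbf n$ and every~$m$ there is a set~$Z_m$ that is $G$-closed in $Y\cap X_m$ and makes $(I\cap X_m,Z_m)$ an $(\mathbf n,m)$-admissible pair. Both properties of~$Z_m$ are preserved by restriction to a smaller~$m$. By K\"onig's lemma, this condition is equivalent to the existence of~$\mathbf n$ and a single set~$Z$ that is $G$-closed in~$Y$ and satisfies $\forall\mathbf j\,R(\mathbf n,\mathbf j,I,Z)$. In other words, $(I,Z)$ violates~$F$ for some~$Z$ that is $G$-closed in~$Y$. By Theorem~\ref{th:split}(b), this holds iff $(I,Y)$ violates~$F$.

\subsection{Proof of Theorem~\ref{th:two}}

The plan is to measure sentences by ordinals. The sentences to which~$D$ assigns at most a given single edge turn out to have measures below one computable ordinal. Then we construct a rule that exceeds this bound.

Let~$V$ be a countable set. A family of subsets of~$V$ is \emph{monotone} if it is closed under supersets. \emph{Positive expressions} are formed from elements of~$V$ by countable conjunctions and disjunctions, with well-founded and possibly transfinite nesting. They are evaluated classically on subsets of~$V$. An element of~$V$ has \emph{rank}~0, and the rank of a conjunction or disjunction is the least ordinal greater than the ranks of all its terms. Ordinal products are written so that $2(\rho+1)=2\rho+2$.

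The following lemma is an effective form of Dyck's separation theorem \cite[Section~28]{kec95}; see Gregoriades~\cite{gre17}. We repeat the standard construction in order to record the rank.

\begin{lemma}\label{lem:dyck}
Let $\mathcal A,\mathcal B$ be lightface $\Sigma^1_1$ families of subsets of~$\N$ such that no member of~$\mathcal A$ is contained in a member of~$\mathcal B$. Then there is a positive expression, whose rank is a computable ordinal, that is true on~$\mathcal A$ and false on~$\mathcal B$.
\end{lemma}

\pf{Proof}
Represent $\mathcal A$ and $\mathcal B$ as the projections of the sets of branches of computable trees $T_A,T_B$ over $\{0,1\}\times\N$. Let $\mathcal A_u$ and $\mathcal B_v$ be the projections of the branches extending~$u$ and~$v$. Consider the tree~$R$ of pairs $(u,v)\in T_A\times T_B$ of sequences of equal length in which no position has bit~1 in~$u$ and bit~0 in~$v$. It is computable and, by the assumption, well-founded. So its rank is a computable ordinal.

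For $u,v$ of equal length we define an expression $\phi_{uv}$ that is true on $\mathcal A_u$ and false on $\mathcal B_v$. If $(u,v)\notin R$, take~$\bot$ when $u\notin T_A$, otherwise~$\top$ when $v\notin T_B$, and otherwise a position that has bit~1 in~$u$ and~0 in~$v$. If $(u,v)\in R$, take $\bigvee_{u'}\bigwedge_{v'}\phi_{u'v'}$, where $u'$ and~$v'$ range over the one-step extensions of~$u$ and~$v$. By induction on the rank~$\rho$ of $(u,v)$ in~$R$, this expression has the required property and has rank at most $2\rho+2$. The expression for the empty sequences proves the lemma.

\medskip
Dougherty~\cite{dou87} showed that a monotone Borel family need not be positive at its own Borel level. We need arithmetical families for which the gap exceeds a given computable ordinal. The construction below was suggested by Kuperberg's use of ambiguous letters in finite words~\cite{kup21}. The lower bound is a forcing argument in the style of Steel~\cite{ste78} and Miller~\cite{mil79}.

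Fix a computable ordinal $\alpha>0$ and a computable well-ordering of type $\alpha+1$. We define a well-founded tree~$W$ of finite sequences of numbers, together with the \emph{heights} of its nodes. The root has height~$\alpha$. Nodes of height~0 are \emph{leaves}. A node~$v$ of height $\delta>0$ is a \emph{gate}, with children $v0,v1,\dots$. The height of~$vn$ is the largest of the $n+1$ ordinals below~$\delta$ that have the smallest codes (or of all ordinals below~$\delta$, if there are fewer). The tree is arithmetical, and
\beq
\text{a node of height greater than $\gamma$ has finitely many children of height less than $\gamma$.}
\eeq{fin}
Gates of even length are \emph{or-gates}, and gates of odd length are \emph{and-gates}.

Let~$V$ consist of the nodes of~$W$ and of one additional element~$\bar v$ for each leaf~$v$. Take $x\subseteq V$. An or-gate \emph{fires} in~$x$ if some child of it belongs to~$x$, and an and-gate fires if all its children do.
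\begin{itemize}
\item A gate is \emph{exact} in~$x$ if it belongs to~$x$ just when it fires. It is \emph{high} if it belongs to~$x$ and does not fire.
\item A leaf~$v$ is \emph{exact} in~$x$ if exactly one of $v,\bar v$ belongs to~$x$. It is \emph{high} if both do.
\end{itemize}
Let~$M_\alpha$ be the family of the sets~$x$ such that
\begin{enumerate}
\item[(M1)] some node is high in~$x$ and all its proper descendants are exact, or
\item[(M2)] all nodes are exact in~$x$ and the root does not belong to~$x$.
\end{enumerate}

\begin{lemma}\label{lem:mon}
The family~$M_\alpha$ is monotone.
\end{lemma}

\pf{Proof}
Let $x\in M_\alpha$ and $x\subseteq y$. Let~$v$ be the node from (M1), or the root in case~(M2). Say that $x$ and~$y$ differ at a node~$u$ if $y\setminus x$ contains~$u$ or, for a leaf, contains~$\bar u$. If they differ nowhere in the subtree of~$v$, then $y\in M_\alpha$ for the same reason as~$x$.

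Otherwise, choose a node~$u$ in that subtree such that they differ at~$u$ and at none of its proper descendants. These descendants are exact in~$y$, and~$u$ is exact or high in~$x$. If~$u$ is a leaf, it follows that it is high in~$y$. If~$u$ is a gate then $u\in y\setminus x$. So~$u$ is exact in~$x$ and does not fire in~$x$. It does not fire in~$y$ either, and is high in~$y$. Thus~$y$ satisfies~(M1).

\begin{lemma}\label{lem:rank}
If a positive expression of rank~$\rho$ defines~$M_\alpha$ then $2\rho+2\ge\alpha$.
\end{lemma}

\pf{Proof}
An \emph{evaluation} is a function $f:W\to\{0,1\}$ such that the value of each or-gate is the maximum of the values of its children, and the value of each and-gate is their minimum. Let~$x_f$ consist of the nodes with value~1 and of the elements~$\bar v$ for the leaves~$v$ with value~0. All nodes are exact in~$x_f$, so that $x_f\in M_\alpha$ iff the root has value~0. Evaluations form a $G_\delta$ subset of $\{0,1\}^W$, and hence a Baire space.

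A \emph{condition} is a function~$c$ from a finite prefix-closed subset of~$W$ to $\{0,1\}$ in which no or-gate with value~0 has a child with value~1, and no and-gate with value~1 has a child with value~0. The set~$[c]$ of evaluations extending~$c$ is nonempty: give each remaining node the value of its parent (and the root any value, if~$c$ is empty). These sets form a base of the topology. Say that~$c$ \emph{forces} a positive expression~$\phi$ if~$x_f$ satisfies~$\phi$ for comeagerly many $f\in[c]$. Forcing is inherited by extensions. Since Borel sets have the Baire property,
\begin{enumerate}
\item[(F1)] $c$ forces a conjunction iff it forces all its terms;
\item[(F2)] if~$c$ forces a disjunction then some extension of~$c$ forces one of its terms;
\item[(F3)] if every extension of~$c$ has an extension forcing~$\phi$ then~$c$ forces~$\phi$.
\end{enumerate}

For conditions $c,d$, write $c\sqsubseteq_\gamma d$ if they have the same domain, $c\le d$ pointwise, and each node at which they differ is a gate whose children outside the domain all have height at least~$\gamma$. This relation becomes weaker as~$\gamma$ decreases.

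\smallskip\noindent
\emph{Claim 1.} Let $c\sqsubseteq_{\gamma+1}d$. For every extension~$c_1$ of~$c$ there are conditions $c_2\supseteq c_1$ and $d_2\supseteq d$ with $c_2\sqsubseteq_\gamma d_2$. For every extension~$d_1$ of~$d$ there are conditions $c_2\supseteq c$ and $d_2\supseteq d_1$ with $c_2\sqsubseteq_\gamma d_2$.

\smallskip
Let~$U$ be the set of nodes outside the domain of~$c$ that have value~0 in~$c_1$ and whose parent is an and-gate at which~$c$ and~$d$ differ. Nodes in~$U$ have height at least $\gamma+1$, so they are or-gates. By~(\ref{fin}), they have finitely many children of height less than~$\gamma$. Extend~$c_1$ to a condition~$c_2$ by giving the value~0 to those of these children that have no value yet. Define~$d_2$ on the same domain: it agrees with~$d$ on the domain of~$d$, equals~1 on~$U$, and agrees with~$c_2$ elsewhere.

To see that~$d_2$ is a condition, take a node~$u$ in its domain and the parent~$v$ of~$u$. If~$u$ is in the domain of~$d$ then so is~$v$, and there is nothing to check. Assume that it is not. If $d_2(v)=c_2(v)$ then $u\notin U$, and~$d_2$ agrees with~$c_2$ at both nodes. Otherwise $d_2(v)=1$, which restricts~$u$ only if~$v$ is an and-gate. In that case $v\notin U$, so that~$c$ and~$d$ differ at~$v$, and $d_2(u)=1$ by the choice of~$U$.

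The conditions $c_2$ and~$d_2$ differ only on~$U$ and where~$c$ and~$d$ differ. Hence $c_2\sqsubseteq_\gamma d_2$. The second assertion follows by interchanging~$c$ with~$d$, 0 with~1, and and-gates with or-gates.

\smallskip\noindent
\emph{Claim 2.} If~$\phi$ has rank~$\xi$, $c\sqsubseteq_{2\xi+2}d$, and~$c$ forces~$\phi$, then~$d$ forces~$\phi$.

\smallskip
The proof is by induction on~$\xi$. For a conjunction, use~(F1). In the other cases we use~(F3). Take any extension~$d_1$ of~$d$; if~$\phi$ is $v$ or~$\bar v$, extend it further so that it is defined at~$v$. Claim~1 gives $c_2\supseteq c$ and $d_2\supseteq d_1$ with $c_2\sqsubseteq_{2\xi+1}d_2$.

If~$\phi$ is~$v$ then $c_2(v)=1$, and so $d_2(v)=1$. If~$\phi$ is~$\bar v$ then $c_2(v)=0$, and $d_2(v)=0$ because~$v$ is a leaf. In both cases~$d_2$ forces~$\phi$. If~$\phi$ is a disjunction then, by~(F2), some $c_3\supseteq c_2$ forces a term~$\phi'$ of~$\phi$. Claim~1 gives $c_4\supseteq c_3$ and $d_4\supseteq d_2$ with $c_4\sqsubseteq_{2\xi}d_4$. The rank~$\xi'$ of~$\phi'$ satisfies $2\xi'+2\le2\xi$. By the induction hypothesis, $d_4$ forces~$\phi'$, and hence~$\phi$. This proves Claim~2.

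\smallskip
Now assume that~$\phi$ has rank~$\rho$, defines~$M_\alpha$, and $2\rho+2<\alpha$. Let~$c$ give the value~0 to the root and to its finitely many children of height less than $2\rho+2$. Let~$d$ be the same, except that the root has value~1. Then $c\sqsubseteq_{2\rho+2}d$. The expression~$\phi$ is true throughout~$[c]$ and false throughout~$[d]$, contrary to Claim~2.

\pf{Proof of Theorem~\ref{th:two}}
Let~$p$ be a unary intensional symbol. Write~$r$ for $p(0)$, $s$ for $p(1)$, and~$V$ for $\{p(n):n\ge2\}$. Let~$G_0$ have the single edge $(s,r)$, and let~$I^*$ be the set of all atoms. For any sentence~$F'$, define
$$M(F')=\{x\subseteq V:\ (I^*,x\cup\{r,s\})\not\models F'\}.$$
Strongly equivalent sentences give the same family. Let~$\mathcal S$ be the set of sentences~$F'$ with $D(F')\subseteq G_0$. It is~$\Delta^1_1$.

\smallskip\noindent
\emph{Step 1: a bound for~$\mathcal S$.} If $x\subseteq y\subseteq V$ then $x\cup\{r,s\}$ is $G_0$-closed in $y\cup\{r,s\}$. By the soundness of~$D$ and Theorem~\ref{th:split}(b), it follows that $M(F')$ is monotone for all $F'\in\mathcal S$. Consider two families of subsets of the disjoint union of the set of sentences with~$V$, which we identify with~$\N$ by a computable bijection:
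\begin{align*}
\mathcal A&=\{\{F'\}\cup x:\ F'\in\mathcal S,\ x\in M(F')\},\\
\mathcal B&=\{\{F'\}\cup x:\ F'\in\mathcal S,\ x\subseteq V,\ x\notin M(F')\}.
\end{align*}
First-order truth in the expansion of~$\N$ by~$x$ is $\Delta^1_1$ uniformly in~$x$. So both families are~$\Sigma^1_1$. By monotonicity, no member of~$\mathcal A$ is contained in a member of~$\mathcal B$. Lemma~\ref{lem:dyck} gives a separating expression of computable rank~$\beta$. For $F'\in\mathcal S$, substitute~$\top$ for~$F'$ in it, and~$\bot$ for all other sentences. The result defines $M(F')$ and has rank at most~$\beta$.

Let $\alpha=2\beta+3$. Identify the set~$V$ from the definition of~$M_\alpha$ with the present~$V$ by an arithmetical bijection. By Lemma~\ref{lem:rank},
\beq
M(F')\ne M_\alpha\quad\text{for all }F'\in\mathcal S.
\eeq{miss}

\smallskip\noindent
\emph{Step 2: the rule.} Let $\psi(v)$ say of a set $x\subseteq V$ that either the node~$v$ is as required in~(M1), or (M2) holds. Then $x\in M_\alpha$ iff $\psi(v)$ holds for some node~$v$. The properties ``exact'' and ``high'' can be expressed in terms of the statements $u\in x$ and $u\notin x$ using $\land$, $\lor$ and unnested guarded quantifiers. So $\psi(v)$ can be expressed in the same way with quantifiers nested two deep. Let $\psi^*(v)$ be obtained by replacing $u\notin x$ with~$\hat u$, and $u\in x$ with $\hat u\rar r$. Let~$F$ be
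$$\forall v[v\in W]\,\big(\neg\neg r\land((\psi^*(v)\rar r)\rar r)\rar s\big).$$
This sentence has depth at most~2, and $\Gsp(F)=G_0$.

We determine its unfounded sets in an interpretation~$I$. If $r\notin I$ then all subsets of~$I$ are unfounded. If $r\in I$ and $s\notin I$ then $I\not\models F$, and none is. Let $r,s\in I$. If $r\notin Y$ then $(I,Y)$ satisfies the body of every instance of~$F$. If $r\in Y$ then, by (\ref{hat}) and~(\ref{relneg}), it satisfies the body for~$v$ iff $\psi(v)$ holds for $Y\cap V$. So~$Y$ is unfounded iff
\beq
s\notin Y,\quad\text{or}\quad r\in Y\text{ and }Y\cap V\notin M_\alpha.
\eeq{unf}

Assume that~$Y$ satisfies~(\ref{unf}), $Z$ is $G_0$-closed in~$Y$, and $s\in Z$. Then $r\in Y$, and consequently $r\in Z$. Also $Z\cap V\notin M_\alpha$, by Lemma~\ref{lem:mon}. So~$Z$ satisfies~(\ref{unf}), as it does trivially if $s\notin Z$. Assertion~(a) now follows from Theorem~\ref{th:split}.

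Finally, (\ref{unf}) shows that $M(F)=M_\alpha$. By~(\ref{miss}), no sentence strongly equivalent to~$F$ belongs to~$\mathcal S$. This is assertion~(b).

\section{Conclusion}

Fandinno and Lifschitz recommended $\Gsp$ for completion and pointwise stability, and $\Gpnn$ for loops and splitting. Theorems~\ref{th:sup}--\ref{th:split} show that for propositional theories these choices are final, in the sense that a safe alternative can always be matched by rewriting. For sentences over the natural numbers the two choices have a different status. A definable graph that is safe for completion can still be matched, by a single rule-by-rule transformation. For splitting, completeness holds at depth~1 and is out of reach of every sound hyperarithmetical analysis at depth~2.

These results concern graphs that depend on the theory alone. They do not limit methods that draw a different graph for each model or context, or that use more information than a graph carries. The rewritings may also introduce nested implications, and the one in Theorem~\ref{th:split} can be exponentially larger than a given finite theory. A refined graph may therefore be worth computing even when it is dispensable in principle.

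\end{document}
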